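# Dimension-free stability of Obata's rigidity theorem in free probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diez proved that, for a self-adjoint $n$-tuple with Lipschitz conjugate variables satisfying $CD(1,\infty)$, equality in the free Poincaré inequality forces a free semicircular component. We show that this splitting is stable. Suppose that $r\le n$ orthonormal centered self-adjoint elements have total Poincaré deficit $\varepsilon$. After centering and a rotation, the tuple then lies within free quadratic Wasserstein distance $\pi\sqrt{\varepsilon/2}$ of a tuple whose first $r$ entries form a standard semicircular family, free from the others. The exponent $1/2$ is optimal whenever $r<n$. For $\varepsilon\le 1/2$, the two tuples can also be coupled within $C\varepsilon^{1/8}$ in operator norm, with $C$ universal.

The quadratic estimate, and hence the rigidity theorem itself, does not require conjugate variables. It holds under a weak curvature condition which is closed under convergence in moments and is satisfied by limits of unitarily invariant matrix ensembles that are more log-concave than the GUE.

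## 1. Introduction

### 1.1. Classical rigidity and its stability

A weighted manifold satisfying $CD(1,\infty)$ has spectral gap at least $1$. Cheng and Zhou [CZ] showed that the gap equals $1$ only if a Gaussian line splits off. This is the infinite-dimensional form of Obata's theorem, and it was extended to non-smooth spaces in [GKKO].

On $\mathbb R^n$, De Philippis and Figalli [DF] proved that a gap close to $1$ forces the measure to be close to a product with a Gaussian factor. Courtade and Fathi [CF1] used Stein's method to obtain a bound of order $\sqrt\varepsilon$ in the distance $W_1$, independent of $n$. Such classical estimates cannot hold in the uniform norm. A Gaussian conditioned on a long interval has an almost minimal gap, yet no coupling keeps it at bounded distance from a Gaussian.

### 1.2. The free setting

Let $X=(X_1,\dots,X_n)$ be a self-adjoint tuple with Lipschitz conjugate variables $\xi$ in the sense of Dabrowski [Da1]. Diez [Di1] introduced the condition $CD(1,\infty)$, meaning $\mathscr J\xi\ge1$, and showed that it implies the free Poincaré inequality with constant $1$. His main theorem [Di1, Theorem 3.15, Corollary 3.17] describes the equality case. If $r$ orthonormal centered self-adjoint elements are extremal, they are affine in $X$ and yield a decomposition $W^*(X)\cong L(\mathbb F_r)*Q$.

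Under the same hypotheses, Diez [Di2] later proved that the free Laplacian has compact resolvent. He also proved a free version of Klartag's improved Lichnerowicz inequality [K], determined its equality case, and left its stability open. Diez and Wirth [DW] obtained gradient estimates and dimension-free ultracontractivity. A free Bakry–Émery calculus for polynomial potentials is developed in [CGP].

The closest stability result is that of Cébron, Fathi and Mai [CFM], which builds on [FN, C]: an isotropic tuple with Poincaré constant close to $1$ is close to a semicircular family. There all $n$ directions are almost extremal. In Obata's theorem only some directions are, and one has to prove that they are almost free from the remaining variables, whose law is unknown.

### 1.3. Outline of the results

For a tuple $Y$ and $1\le r\le n$, write
$$Y^\sharp=(S_1,\dots,S_r,Y_{r+1},\dots,Y_n),$$
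where $S$ is a standard semicircular family free from $Y$. Let $X$ have Lipschitz conjugate variables and satisfy $CD(1,\infty)$. Let $f_1,\dots,f_r$ be orthonormal, centered and self-adjoint, with deficit $\varepsilon=\sum_k(\mathcal E(f_k)-1)$, where $\mathcal E$ is the free Dirichlet energy. Our main result, Theorem 4.5, provides a rotation $Y$ of the centered tuple such that
$$\sum_{k\le r}\|f_k-Y_k\|_2^2\le4\varepsilon,\qquad W_2(Y,Y^\sharp)\le\pi\sqrt{\varepsilon/2},\qquad W_\infty(Y,Y^\sharp)\le C\varepsilon^{1/8}.$$
The last bound is for $\varepsilon\le1/2$, and $W_\infty$ is the coupling distance in operator norm. The constants do not depend on $n$, $r$ or $\|\mathscr J\xi\|$. Setting $\varepsilon=0$ recovers Diez's theorem. For $r<n$, the exponent in the $W_2$ bound is optimal (Proposition 4.8). We do not claim that $1/8$ is optimal.

The first two bounds hold under the weak curvature condition of Definition 2.3, which does not mention conjugate variables. This extends the exact splitting theorem to non-smooth limits (Corollary 4.6). The $W_2$ bound comes from Theorem 4.2, which assumes only a Poincaré inequality. That theorem also gives a stability estimate of the kind asked for in [Di2], with a constant depending on the Fisher information, as in the classical result [CF2] (Corollary 4.7).

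The proof adjoins a free semicircular family $S$ and turns a Stein kernel into a trace-preserving vector field on $W^*(Y,S)$. This field is close to the generator of the rotation of $(Y_1,\dots,Y_r)$ into $S$, and following it for time $\pi/2$ gives the coupling. The quarter turn is the device of Maurey and Pisier [P]. Shlyakhtenko [S2] exponentiated fields of this type under analyticity assumptions. Ours is only square integrable, and Section 3 constructs its flow in a larger algebra. The operator norm bound uses in addition the ultracontractivity theorem of [DW].

## 2. Preliminaries

### 2.1. Tracial algebras and couplings

All von Neumann algebras carry a faithful normal tracial state $\tau$, and all embeddings are unital and preserve it. We write $\langle x,y\rangle=\tau(y^*x)$, $x^\circ=x-\tau(x)$, and $E_Q$ for the conditional expectation onto $Q$. The operator norm is $\|\cdot\|$, and all Hilbert norms are written $\|\cdot\|_2$. Tuples $X,Y,Z$ are bounded and self-adjoint, $M=W^*(X)$, and $u\cdot X=\sum u_jX_j$ for $u\in\mathbb R^n$.

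A *coupling* of $X$ and $X'$ is a realization of both in one tracial algebra. Taking infima over couplings, set
$$W_2(X,X')=\inf\|X-X'\|_2,\qquad W_\infty(X,X')=\inf\sup_{|u|\le1}\|u\cdot(X-X')\|.$$
The first is the distance of Biane and Voiculescu [BV]. Both vanish only when the laws agree. Both satisfy the triangle inequality, since couplings can be glued by an amalgamated free product.

### 2.2. Difference quotients and semicircular variables

Let $\mathscr P=\mathbb C\langle t_1,\dots,t_n\rangle$. On monomials, the free difference quotient and the cyclic derivative are
$$\partial_jp=\sum_{p=at_jb}a\otimes b,\qquad \mathscr D_jp=\sum_{p=at_jb}ba.$$
With $\sigma(a\otimes b)=b\otimes a$, one has $\partial_i\mathscr D_j=\sigma\partial_j\mathscr D_i$.

Put $\mathcal H_M=L^2(M)\otimes L^2(M)$, with $x\cdot(a\otimes b)\cdot y=xa\otimes by$ and $(a\otimes b)^\dagger=b^*\otimes a^*$. A tuple of tensors is *real* if its entries are fixed by $\dagger$. The flip $\sigma$ preserves reality, and $\partial p(X)\in\mathcal H_M^n$ is real when $p=p^*$. We write $e^k=\partial t_k$.

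For self-adjoint $f\in L^2(M)$, let $\mathcal E(f)$ be the infimum of $\liminf\|\partial p_i(X)\|_2^2$ over sequences of self-adjoint polynomials with $p_i(X)\to f$ in $L^2$. If $X$ has conjugate variables $\xi_j=\partial_j^*(1\otimes1)$, then $\partial$ is closable [V]. In that case $\mathcal E(f)=\|\bar\partial f\|_2^2$ on $\operatorname{Dom}\bar\partial$, and $\mathcal E(f)=\infty$ elsewhere.

Let $S=(S_1,\dots,S_m)$ be a standard semicircular family free from $M$, and put $(a\otimes b)\#S_k=aS_kb$. The map $B\mapsto B\#S=\sum_kB_k\#S_k$ extends to an isometry from $\mathcal H_M^m$ into $L^2(M*W^*(S))$. It sends real tuples to self-adjoint elements. The next facts are standard; compare [V, FN, S1].

**Lemma 2.1.** *Let $q$ be a polynomial in $(X,S)$, and let $B\in\mathcal H_M^m$ be real.*

1. *There is $q_0\in\mathscr P$ with $E_Mq=q_0(X)$ and $(E_M\otimes E_M)\partial_Xq=\partial q_0(X)$.*
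2. *$\tau(q\,(B\#S))=\langle\partial_Sq,B\rangle$.*
3. *If $\rho\in M*W^*(S)$ is positive with trace one, then $|\tau(\rho\,(B\#S))|\le2\|B\cdot(E_M\rho)^{1/2}\|_2$. In particular,*
$$\|B\#S\|\le2\sup\{\|B\cdot y\|_2:\ y\in M,\ \|y\|_2\le1\}.$$

*Proof.* (1) Modulo $\mathscr P$, polynomials are spanned by words $p_0b_1p_1\cdots b_lp_l$ with $l\ge1$. Here the $b_i$ are centered polynomials in $S$, the $p_i$ are polynomials in $X$, and $p_1,\dots,p_{l-1}$ are centered. By freeness, $E_M$ kills such a word. When some $p_i$ is differentiated, $E_M$ kills the left leg if $i\ge1$ and the right leg if $i<l$.

(2) For $a,b\in M$, semicircular integration by parts gives
$$\langle q,aS_kb\rangle=(\tau\otimes\tau)\partial_{S_k}(a^*qb^*)=\langle\partial_{S_k}q,a\otimes b\rangle.$$

(3) By continuity, it suffices to prove the first inequality for real algebraic tensors over $M$. On $L^2(M*W^*(S))$ we have $S_k=\ell_k+\ell_k^*$, where $\ell_k^*x\ell_l=\delta_{kl}\tau(x)$ for $x\in M$. Thus $B\#S=L+L^*$ with $L=B\#\ell$. Moreover $L^*L\in M$, and $\tau(y^*L^*Ly)=\|B\cdot y\|_2^2$ for $y\in M$. Hence
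$$|\tau(\rho\,(B\#S))|\le2\|L\rho^{1/2}\|_2=2\tau(L^*L\,E_M\rho)^{1/2}=2\|B\cdot(E_M\rho)^{1/2}\|_2.$$
The norm bound follows by taking the supremum over $\rho$. ∎

### 2.3. Lipschitz conjugate variables

The conjugate variables are *Lipschitz* if $\xi_i\in\operatorname{Dom}\bar\partial$ and $\mathscr J\xi=(\bar\partial_j\xi_i)_{ij}\in M_n(M\bar\otimes M^{op})$. From now on, "$X$ satisfies $CD(1,\infty)$" means that this holds and that $\mathscr J\xi\ge1$.

Put $\Delta=\partial^*\bar\partial$. The maps $P_s=e^{-s\Delta}$ are unital, completely positive and trace-preserving. Let $\Delta^\otimes$ be the closure of $\Delta\otimes1+1\otimes\Delta$, acting entrywise on $\mathcal H_M^n$. Identify $\mathcal H_M$ with $L^2(M\bar\otimes M^{op})$, and let $\mathcal R$ be right multiplication of row vectors by $\mathscr J\xi$. We use three known results.

**Theorem 2.2.** *Let $X$ satisfy $CD(1,\infty)$, so that $\mathcal R\ge1$.*

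1. ([Da1, Lemma 19]) *For $g\in\operatorname{Dom}\Delta^{3/2}$, one has $\bar\partial g\in\operatorname{Dom}\Delta^\otimes$ and*
$$\bar\partial\Delta g=(\Delta^\otimes+\mathcal R)\bar\partial g.\tag{2.1}$$
2. ([Di1, Theorem 2.20]) *$\Delta\ge1$ on centered elements.*
3. ([DW]) *There is a universal $C$ such that $\|P_sx\|\le Cs^{-3/2}\|x\|_2$ for $x\in L^2(M)$ and $0<s\le1$.*

Part (3) is used only for the operator norm estimate.

### 2.4. A weak curvature condition

**Definition 2.3.** A tuple $X$ satisfies the *weak curvature condition* if, for every self-adjoint $p\in\mathscr P$,
$$\|p(X)^\circ\|_2^2\le\|\partial p(X)\|_2^2,\tag{P}$$
$$3\|p(X)^\circ\|_2^2\le2\|\partial p(X)\|_2^2+\sum_j\tau(p(X)X_j^\circ)^2.\tag{B}$$

Both inequalities pass to self-adjoint $f\in L^2(M)$, with $\mathcal E(f)$ on the right. Like $CD(1,\infty)$, each is invariant under translations and orthogonal changes of variables. The derivation of (B) below is a variant of the Bochner argument in [K, Di2].

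**Proposition 2.4.** *The weak curvature condition holds in each of the following cases.*

1. *$X$ satisfies $CD(1,\infty)$.*
2. *$X$ is a limit in moments of tuples satisfying the weak curvature condition.*
3. *There are random $n$-tuples $X^N$ of $N\times N$ Hermitian matrices with $\frac1N\operatorname{Tr}p(X^N)\to\tau(p(X))$ in mean square for all $p$, whose densities are proportional to $\exp(-\frac N2\sum_j\operatorname{Tr}x_j^2-V_N(x))$. Here $V_N$ is convex, may take the value $+\infty$, and is invariant under simultaneous unitary conjugation.*

*Proof.* (1) Theorem 2.2(2) gives (P). It also shows that $\Delta^\otimes\ge1$ on the orthogonal complement of $1\otimes1$. Let $f=p(X)^\circ$ and $g=\Delta^{-1}f\in\operatorname{Dom}\Delta^{3/2}$, and put $c_j=\langle\bar\partial g,e^j\rangle=\tau(fX_j^\circ)$. Pairing (2.1) with $\bar\partial g$ gives
$$\|f\|_2^2\ge(\|\bar\partial g\|_2^2-|c|^2)+\|\bar\partial g\|_2^2.$$
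Also $\|\bar\partial g\|_2^2\ge2\langle\bar\partial g,\bar\partial f\rangle-\mathcal E(f)=2\|f\|_2^2-\mathcal E(f)$. Together these give (B).

(2) All terms in (P) and (B) are polynomials in finitely many moments.

(3) Consider first a probability measure $e^{-V}dx$ on Euclidean space, with $V$ smooth and $\operatorname{Hess}V$ bounded and at least $1$. The proof of (1), with the classical commutation formula in place of (2.1), gives for real polynomials $F$
$$\operatorname{Var}F\le\mathbb E|\nabla F|^2,\qquad3\operatorname{Var}F\le2\,\mathbb E|\nabla F|^2+|\operatorname{Cov}(F,x)|^2.\tag{2.2}$$
If $V-|x|^2/2$ is merely convex, the Ornstein–Uhlenbeck evolution of the measure has the above properties at each positive time. Its moments converge as time tends to $0$, so (2.2) still holds.

Let $(E_\alpha)$ be an orthonormal basis of the Hermitian matrices for $\operatorname{Tr}$. Apply (2.2) in the coordinates $x_{j\alpha}=\sqrt N\operatorname{Tr}(X_j^NE_\alpha)$ to $F_\alpha=\sqrt N\operatorname{Tr}(p(X^N)E_\alpha)$. The matrix $\mathbb Ep(X^N)$ is scalar, and $\sum_\alpha E_\alpha aE_\alpha=\operatorname{Tr}(a)1$. Hence
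$$N^{-2}\sum_\alpha\operatorname{Var}F_\alpha\to\|p(X)^\circ\|_2^2,\qquad N^{-2}\sum_\alpha\mathbb E|\nabla F_\alpha|^2\to\|\partial p(X)\|_2^2.$$
The operator $K_j=(\operatorname{Cov}(F_\alpha,x_{j\beta}))_{\alpha\beta}$ commutes with unitary conjugation. It therefore acts by a scalar $a_j$ on traceless matrices, and by $b_j=\operatorname{Cov}(\operatorname{Tr}p(X^N),\operatorname{Tr}X^N_j)$ on the identity. Since $\operatorname{Var}\operatorname{Tr}X_j^N\le1$ and $\operatorname{Var}\operatorname{Tr}p(X^N)=o(N^2)$, we have $b_j=o(N)$.

Now $N^{-2}\operatorname{Tr}K_j\to\tau(p(X)X_j^\circ)$, so $a_j$ has the same limit. Thus $N^{-2}\|K_j\|_{HS}^2\to\tau(p(X)X_j^\circ)^2$. Summing (2.2) over $\alpha$ and dividing by $N^2$ proves (P) and (B). ∎

## 3. Flows of trace-preserving vector fields

In this section $Q=W^*(Z_1,\dots,Z_m)$. A self-adjoint tuple $v\in L^2(Q)^m$ is *trace-preserving* if $\sum_j\tau(v_j\mathscr D_jp(Z))=0$ for every polynomial $p$. We construct a flow for every such $v$. The result is a first-order relative of Dabrowski's dilation theorem for non-symmetric Dirichlet forms [Da2, Theorem 20], and we prove it directly.

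Call a map on $Q$ *Markov* if it is unital, completely positive and trace-preserving. Its $L^2$-adjoint is then Markov too. A Markov map $\Psi$ is *factorizable* if there are embeddings $\pi_0,\pi_1$ of $Q$ into a tracial algebra with $E_{\pi_0(Q)}\pi_1=\pi_0\Psi$. Direct sums show that factorizable maps form a convex set. Not all Markov maps are factorizable [HM], so we need the following correction.

**Lemma 3.1.** *There is a continuous function $G$ on $[0,1]$, with $0\le G(t)\le Ct^{3/4}$, such that $\Phi-\Phi\,G(1-\Phi^*\Phi)$ is a factorizable Markov map whenever $\Phi$ is Markov.*

*Proof.* Give $B=Q\oplus Q$ the trace $\frac12(\tau\oplus\tau)$. The Markov map $\eta(x\oplus y)=\Phi^*y\oplus\Phi x$ is symmetric. Shlyakhtenko's construction [S1] therefore gives a tracial algebra $\tilde B\supset B$ containing a $B$-valued semicircular element $s$ with covariance $\eta$. On $L^2(\tilde B)$ one has $s=\ell+\ell^*$, where $\ell^*b\ell=\eta(b)$ for $b\in B$ and $\ell^*$ vanishes on $L^2(B)$.

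Let $\mathsf U_k$ be the Chebyshev polynomials, with $\mathsf U_k(2\cos\theta)=\sin((k+1)\theta)/\sin\theta$. Since $\ell^*\ell=1$, their recursion gives $\mathsf U_k(s)=\ell^k$ on $L^2(B)$. Hence
$$E_B(\mathsf U_k(s)\,b\,\mathsf U_l(s))=\delta_{kl}\eta^k(b).$$
In particular $s$ is standard semicircular, and $w=\operatorname{sgn}(s)$ is a self-adjoint unitary.

Expand $w=\sum_{i\ge0}c_i\mathsf U_{2i+1}(s)$ in $L^2$. Then $\sum c_i^2=1$. The $c_i$ are sine coefficients of $\operatorname{sgn}(\cos\theta)\sin\theta$, which has bounded variation, so $c_i=O(1/i)$. We obtain $E_B(wbw)=\sum_ic_i^2\eta^{2i+1}(b)$.

For $e=1\oplus0$ this reads $E_B(wew)=1-e$. The projection $wew$ is thus orthogonal to $e$ and has trace $1/2$, so $wew=1-e$. Consequently $\pi_0(x)=0\oplus x$ and $\pi_1(x)=w(x\oplus0)w$ are embeddings into $(1-e)\tilde B(1-e)$ with its normalized trace. They factorize the Markov map $\sum_ic_i^2\Phi(\Phi^*\Phi)^i$. It remains to put
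$$G(t)=\sum_ic_i^2\bigl(1-(1-t)^i\bigr)\le t^{3/4}\sum_ic_i^2\,i^{3/4}.\qquad∎$$

**Lemma 3.2.** *Let $v$ be trace-preserving. For every $\delta>0$ there are $\kappa\in(0,\delta]$ and a factorizable Markov map $\Psi$ such that $\|\Psi Z-Z-\kappa v\|_2\le\delta\kappa$.*

*Proof.* *Step 1: the derivation.* Put $\mathcal Lp=\sum_j\partial_jp(Z)\#v_j$. This derivation preserves adjoints, and $\tau\circ\mathcal L=0$. Hence $\langle\mathcal Lp,q(Z)\rangle=-\langle p(Z),\mathcal Lq\rangle$. It follows that $\mathcal Lp$ depends only on $p(Z)$, and that $\mathcal L$ is skew-symmetric on $L^2(Q)$. We keep the notation $\mathcal L$ for its closure, with domain $D$.

For real $h\neq0$, the form
$$\mathcal B_h(y,z)=\langle y,z\rangle-h\langle\mathcal Ly,z\rangle+h^2\langle\mathcal Ly,\mathcal Lz\rangle$$
on $D$ satisfies $\operatorname{Re}\mathcal B_h(y,y)=\|y\|_2^2+h^2\|\mathcal Ly\|_2^2$. By the Lax–Milgram theorem, the equations $\mathcal B_h(\Phi_hx,z)=\langle x,z\rangle$, $z\in D$, define an $L^2$-contraction $\Phi_h$ with range in $D$. It preserves adjoints and fixes $1$, and $\Phi_h^*=\Phi_{-h}$. In particular it preserves the trace.

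*Step 2: $\Phi_h$ is Markov.* We use the usual Dirichlet form argument, as in [GIS]. Let $\phi$ be a nondecreasing Lipschitz $C^1$ function that vanishes exactly on $[0,\infty)$. We claim that for self-adjoint $y\in D$,
$$\phi(y)\in D,\qquad\langle\mathcal Ly,\phi(y)\rangle=0,\qquad\langle\mathcal Ly,\mathcal L\phi(y)\rangle\ge0.\tag{3.1}$$
Suppose first that $y$ is a polynomial in $Z$. Approximate $\phi$ by polynomials in $C^1([-\|y\|,\|y\|])$. Then $\mathcal L\phi(y)$ is obtained from $\mathcal Ly$ by applying the divided difference of $\phi$, evaluated at left and right multiplication by $y$. That operator lies between $0$ and $\|\phi'\|_\infty$. Also $(k+1)\tau(y^k\mathcal Ly)=\tau(\mathcal L(y^{k+1}))=0$. This gives (3.1) for such $y$.

For general $y$, choose self-adjoint polynomials $y_i\to y$ in graph norm. Then $\phi(y_i)\to\phi(y)$ in $L^2$, and $\mathcal L\phi(y_i)$ is bounded. So $\phi(y)\in D$ and $\mathcal L\phi(y_i)\to\mathcal L\phi(y)$ weakly, which proves (3.1).

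Now let $x\ge0$ and $y=\Phi_hx$. By (3.1),
$$0\le\tau(y\phi(y))\le\mathcal B_h(y,\phi(y))=\tau(x\phi(y))\le0.$$
Hence $y\ge0$. The same argument applies to matrices over $Q$, so $\Phi_h$ is Markov.

*Step 3: small $h>0$.* Fix $x\in D$, and put $y=\Phi_hx$ and $w=y-x$. Then
$$\mathcal B_h(w,w)=h\langle\mathcal Lx,w\rangle-h^2\langle\mathcal Lx,\mathcal Lw\rangle.$$
This gives $\|w\|_2^2+h^2\|\mathcal Lw\|_2^2\le2h^2\|\mathcal Lx\|_2^2$. So $\|w\|_2=O(h)$ and $\|\mathcal Ly\|_2=O(1)$, and the same holds for $\Phi_{-h}$. For $z\in D$,
$$\langle w/h,z\rangle=-\langle y,\mathcal Lz\rangle-h\langle\mathcal Ly,\mathcal Lz\rangle\longrightarrow\langle\mathcal Lx,z\rangle.$$
Thus $(\Phi_hx-x)/h\to\mathcal Lx$ weakly.

Put $T_h=1-\Phi_h^*\Phi_h$. Then
$$\langle T_hx,x\rangle=\|x\|_2^2-\|y\|_2^2=\|w\|_2^2+2h^2\|\mathcal Ly\|_2^2=O(h^2).$$
The bound on $G$ and Hölder's inequality give $\|G(T_h)x\|_2=O(h)$ and $\langle G(T_h)x,x\rangle=O(h^{3/2})$. By Cauchy–Schwarz for the positive operator $G(T_h)$, we get for $z\in D$
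$$|\langle\Phi_hG(T_h)x,z\rangle|\le|\langle G(T_h)x,z\rangle|+\|G(T_h)x\|_2\|\Phi_{-h}z-z\|_2=O(h^{3/2}).$$
So the factorizable maps $\Psi_h=\Phi_h-\Phi_hG(T_h)$ also satisfy $(\Psi_hx-x)/h\to\mathcal Lx$ weakly.

*Step 4: convex combinations.* By Mazur's lemma, some finite convex combination $\sum_i\theta_i(\Psi_{h_i}Z-Z)/h_i$, with all $h_i\le\delta$, is within $\delta$ of $v$. Take $\kappa=(\sum_i\theta_i/h_i)^{-1}$ and $\Psi=\sum_i(\kappa\theta_i/h_i)\Psi_{h_i}$. ∎

**Proposition 3.3.** *Let $v$ be trace-preserving. There are embeddings $\alpha_t$, $t\ge0$, of $Q$ into one tracial algebra such that $t\mapsto\alpha_t(x)$ is $L^2$-continuous for every $x\in L^2(Q)$, and*
$$\alpha_t(Z)=\alpha_0(Z)+\int_0^t\alpha_s(v)\,ds.$$

*Proof.* Take $\delta,\kappa,\Psi$ as in Lemma 3.2, with a factorization $\pi_0,\pi_1:Q\to\tilde Q$. Start from $Q_0=Q$ and $\beta_0=\mathrm{id}$. Let $Q_{k+1}$ be the free product of $Q_k$ and a new copy of $\tilde Q$, amalgamated over $\beta_k(Q)=\pi_0(Q)$. Let $\beta_{k+1}$ be the new copy of $\pi_1$. We work in the algebra generated by all the $Q_k$.

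We have $E_{Q_k}\beta_{k+1}=\beta_k\Psi$, so the tuples $\zeta_k=\beta_{k+1}Z-\beta_k\Psi Z$ are pairwise orthogonal. Testing the hypothesis on $p=\sum t_j^2$ gives $\langle v,Z\rangle=0$. Hence
$$\|\zeta_k\|_2^2=\|Z\|_2^2-\|\Psi Z\|_2^2\le2\langle Z-\Psi Z,Z\rangle\le2\delta\kappa\|Z\|_2.$$
For $l\le k$ it follows that
$$\Bigl\|\beta_kZ-\beta_lZ-\kappa\sum_{i=l}^{k-1}\beta_iv\Bigr\|_2\le(k-l)\kappa\delta+\bigl(2(k-l)\kappa\delta\|Z\|_2\bigr)^{1/2}.\tag{3.2}$$

Let $\delta\to0$ along a sequence, and define $\alpha_t$ by the maps $\beta_{\lfloor t/\kappa\rfloor}$ in a tracial ultraproduct. By (3.2), $\|\alpha_tZ-\alpha_sZ\|_2\le|t-s|\|v\|_2$. Polynomials are $L^2$-Lipschitz on operator norm balls. So $t\mapsto\alpha_t(x)$ is continuous for polynomials $x$, and by density for all $x\in L^2(Q)$.

For a tuple of polynomials $q$ and $s\le t$, the same Lipschitz property and (3.2) give
$$\|\alpha_tZ-\alpha_sZ-(t-s)\alpha_sv\|_2\le2(t-s)\|v-q(Z)\|_2+C_q\|v\|_2(t-s)^2.$$
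Sum over a partition, let its mesh tend to zero, and then let $q(Z)\to v$. ∎

## 4. A stable free Obata principle

Throughout this section $1\le r\le n$.

### 4.1. Stein kernels and the quarter turn

Adapting [FN], we call real tuples $A^1,\dots,A^r\in\mathcal H_M^n$ a *Stein kernel* for $X$ if
$$\tau(X_kp(X))=\langle\partial p(X),A^k\rangle\qquad(p\in\mathscr P,\ k\le r).$$
The test polynomials involve all $n$ variables. By Lemma 2.1(1), the identity $\tau(X_kq)=\langle\partial_Xq,A^k\rangle$ then holds also for polynomials $q$ in $X$ and a semicircular family free from $X$.

**Proposition 4.1.** *Let $A$ be a Stein kernel for $X$, and let $S_1,\dots,S_r$ be a standard semicircular family free from $X$. Put $\Theta_j=\sum_{k\le r}\sigma(A_j^k-e_j^k)\#S_k$ for $j\le n$. Then*
$$W_2(X,X^\sharp)\le\frac\pi2\Bigl(\sum_{k\le r}\|A^k-e^k\|_2^2\Bigr)^{1/2},\qquad W_\infty(X,X^\sharp)\le\frac\pi2\sup_{|u|\le1}\|u\cdot\Theta\|.$$

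*Proof.* On $W^*(X,S)$ consider the self-adjoint vector field
$$v_{X_j}=\sum_{k\le r}\sigma(A_j^k)\#S_k,\qquad v_{S_k}=-X_k.$$
For a polynomial $p$ in $(X,S)$, the Stein identity and Lemma 2.1(2) give
$$\tau(X_k\mathscr D_{S_k}p)=\sum_j\langle\partial_{X_j}\mathscr D_{S_k}p,A_j^k\rangle=\sum_j\langle\partial_{S_k}\mathscr D_{X_j}p,\sigma A_j^k\rangle=\sum_j\tau\bigl(\mathscr D_{X_j}p\,(\sigma(A_j^k)\#S_k)\bigr).$$
Summing over $k$ shows that $v$ is trace-preserving. Let $\alpha_t$ be given by Proposition 3.3.

For $k\le r$ we have $v_{X_k}=S_k+\Theta_k$. Therefore
$$\frac d{dt}\bigl(\sin t\;\alpha_tX_k+\cos t\;\alpha_tS_k\bigr)=\sin t\;\alpha_t\Theta_k.$$
For $j>r$ we have $v_{X_j}=\Theta_j$. Integrating gives
$$\alpha_{\pi/2}(X)-\alpha_0(X^\sharp)=\int_0^{\pi/2}\alpha_t(\Lambda_t\Theta)\,dt,$$
where the contraction $\Lambda_t$ multiplies the first $r$ coordinates by $\sin t$ and fixes the others. Both bounds follow from the triangle inequality, since $\|\Theta\|_2^2=\sum_k\|A^k-e^k\|_2^2$. ∎

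**Theorem 4.2.** *Let $X$ be any centered tuple satisfying* (P), *and put $d=\sum_{k\le r}(1-\|X_k\|_2^2)$. Then*
$$W_2(X,X^\sharp)\le\frac\pi2\sqrt d.$$

*Proof.* We construct the kernel as in [CFM]. By (P), the real functional $\partial p(X)\mapsto\tau(X_kp(X))$, for $p=p^*$, is well defined and has norm at most $\|X_k\|_2$. The Riesz theorem and complex linearity give a Stein kernel with $\|A^k\|_2\le\|X_k\|_2$. Taking $p=t_k$ gives $\langle e^k,A^k\rangle=\|X_k\|_2^2$. Hence
$$\sum_{k\le r}\|A^k-e^k\|_2^2\le d,\tag{4.1}$$
and Proposition 4.1 applies. ∎

### 4.2. The estimate in operator norm

Inequality (4.1) controls $\Theta$ only in $L^2$. To obtain a small operator norm, we first add semicircular noise. Let $S'$ be a standard semicircular $n$-tuple free from $M$, and put
$$X^t=X+\sqrt t\,S',\qquad M_t=W^*(X^t).$$
Write $\|x\|_H^2=\|x\|_2^2+\|\bar\partial x\|_2^2$. Below, $C$ denotes universal constants.

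**Lemma 4.3.** *Let $X$ satisfy $CD(1,\infty)$.*

1. *Let $\rho=q(X^t)$, with $q\in\mathscr P$, be positive and invertible with trace one. Then $z=(E_M\rho)^{1/2}$ satisfies $\mathcal E(z)\le4/t$.*
2. *For $x,z\in\operatorname{Dom}\bar\partial$ and $0<s\le1$, one has $\|x\,P_sz\|_2\le Cs^{-1/2}\|x\|_H\|z\|_H$.*

*Proof.* (1) The element $z^2$ is a positive invertible polynomial in $X$. By functional calculus, $z\in\operatorname{Dom}\bar\partial$ and $\bar\partial(z^2)=z\cdot\bar\partial z+\bar\partial z\cdot z$.

The left and right actions of $z$ on $\mathcal H_M^n$ are commuting positive invertible operators, exchanged by $\dagger$. So there is a real $B$ with $z\cdot B+B\cdot z=\bar\partial z$, and it satisfies $\|B\cdot z\|_2\le\|\bar\partial z\|_2$. Since $\partial_X\rho=t^{-1/2}\partial_{S'}\rho$, the three parts of Lemma 2.1 give
$$\mathcal E(z)=\langle\bar\partial(z^2),B\rangle=\langle\partial_X\rho,B\rangle=t^{-1/2}\tau(\rho\,(B\#S'))\le2t^{-1/2}\mathcal E(z)^{1/2}.$$

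(2) By the spectral theorem, $\|x-P_sx\|_2\le s^{1/2}\|x\|_H$ and $\|\Delta P_sx\|_2\le s^{-1/2}\|x\|_H$. Theorem 2.2(3) then gives
$$\|P_sx\|\le\|P_1x\|+\int_s^1\|P_{\theta/2}\Delta P_{\theta/2}x\|\,d\theta\le Cs^{-1}\|x\|_H.$$
Insert these bounds, for $x$ and for $z$, into
$$xP_sz=(x-P_sx)P_sz+(P_1x)(P_1z)+\int_s^1\bigl[(\Delta P_\theta x)(P_\theta z)+(P_\theta x)(\Delta P_\theta z)\bigr]d\theta.$$
The integrand has $L^2$-norm at most $C\theta^{-3/2}\|x\|_H\|z\|_H$, and the claim follows. ∎

**Proposition 4.4.** *Let $X$ be centered and satisfy $CD(1,\infty)$, and suppose that $d=\sum_{k\le r}(1-\|X_k\|_2^2)\le1$. Then $W_\infty(X,X^\sharp)\le Cd^{1/8}$.*

*Proof.* By Theorem 4.2 we may assume $d>0$.

*Step 1: bounds on the kernel.* The tuples $A^k=\bar\partial\Delta^{-1}X_k$ form a Stein kernel with $\|A^k\|_2\le\|X_k\|_2$, so (4.1) holds. By (2.1), $(\Delta^\otimes+\mathcal R)A^k=e^k$. Therefore
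$$\sum_k\langle\Delta^\otimes A^k,A^k\rangle\le\sum_k\bigl(\langle e^k,A^k\rangle-\|A^k\|_2^2\bigr)\le\sum_k\bigl(1-\langle e^k,A^k\rangle\bigr)=d.\tag{4.2}$$

We also have $A^k=\int_0^\infty\exp(-s(\Delta^\otimes+\mathcal R))\,e^k\,ds$. Consider $r\times n$ matrices over $M\bar\otimes M^{op}$. On these, $\exp(-s\mathcal R)$ is right multiplication by a matrix of norm at most $\exp(-s)$. The operator $\exp(-s\Delta^\otimes)$ applies the complete contraction $P_s\otimes P_s$ entrywise. Operator norm balls are $L^2$-closed, so Trotter's formula shows that the matrix $(A^k_j)_{k,j}$ has norm at most $1$.

Fix $|u|\le1$, and put
$$w^k=\sum_ju_j(A^k_j-e^k_j),\qquad\gamma=(\mathrm{id}\otimes\tau)\sum_k(w^k)^*w^k\in M.$$
The column $(w^k)_k$ has norm at most $2$, so $0\le\gamma\le4$. Expand $w^k=\sum_ia_{ki}\otimes b_i$ in an orthonormal basis $(b_i)$ of $L^2(M)$. Then $\|\gamma^{1/2}y\|_2^2=\sum_{k,i}\|a_{ki}y\|_2^2$ for $y\in M$. Since $\Delta^\otimes e^k=0$, inequalities (4.1) and (4.2) give $\sum_{k,i}\|a_{ki}\|_H^2\le2d$.

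*Step 2: conditioning on $X^t$.* For $z\in\operatorname{Dom}\bar\partial$, apply Lemma 4.3(2) to each $a_{ki}$, with $s=\sqrt d$. This gives
$$\|\gamma^{1/2}z\|_2\le2\|z-P_sz\|_2+\|\gamma^{1/2}P_sz\|_2\le\bigl(2\sqrt s+C\sqrt{d/s}\bigr)\|z\|_H\le Cd^{1/4}\|z\|_H.$$
Let $0<t\le1$, and take $\rho$ and $z$ as in Lemma 4.3(1). Then $\tau(\rho\gamma)=\|\gamma^{1/2}z\|_2^2\le C\sqrt d/t$. Such $\rho$ are $L^1$-dense among the densities of $M_t$. Hence
$$\|E_{M_t}\gamma\|\le C\sqrt d/t.\tag{4.3}$$

*Step 3: the coupling.* Write $E=E_{M_t}$. For $q\in\mathscr P$ and $k\le r$, Lemma 2.1(1) and (2) give
$$\tau(X^t_kq(X^t))=\langle\partial q(X^t),A^k+te^k\rangle.$$
So $(E\otimes E)A^k+te^k$ is a Stein kernel for $X^t$. Its error field in Proposition 4.1 satisfies
$$u\cdot\Theta=B\#S+t\sum_{k\le r}u_kS_k,\qquad B_k=\sigma(E\otimes E)w^k.$$
For $y\in M_t$,
$$\|B\cdot y\|_2^2=\sum_k\|(E\otimes E)(w^k(y\otimes1))\|_2^2\le\tau(y^*\gamma y)\le\|E\gamma\|\,\|y\|_2^2.$$
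Lemma 2.1(3), applied over $M_t$, and (4.3) now give $\|u\cdot\Theta\|\le Cd^{1/4}t^{-1/2}+2t$.

Both $W_\infty(X,X^t)$ and $W_\infty((X^t)^\sharp,X^\sharp)$ are at most $2\sqrt t$. By Proposition 4.1,
$$W_\infty(X,X^\sharp)\le4\sqrt t+\pi t+Cd^{1/4}t^{-1/2}.$$
Take $t=d^{1/4}$. ∎

### 4.3. The main theorem

**Theorem 4.5 (Stable free Obata theorem).** *Let the $n$-tuple $X$ satisfy the weak curvature condition, as it does in each case of Proposition 2.4. Let $1\le r\le n$, let $f_1,\dots,f_r\in L^2(M)$ be orthonormal, centered and self-adjoint, and suppose that*
$$\varepsilon=\sum_{k\le r}(\mathcal E(f_k)-1)<\infty.$$
*Then there is $U\in O(n)$ such that $Y=UX^\circ$ has the following properties.*

1. *$\sum_{k\le r}\|f_k-Y_k\|_2^2\le4\varepsilon$.*
2. *$W_2(Y,Y^\sharp)\le\pi\sqrt{\varepsilon/2}$.*
3. *If $X$ has Lipschitz conjugate variables with $\mathscr J\xi\ge1$, and $\varepsilon\le1/2$, then $W_\infty(Y,Y^\sharp)\le C\varepsilon^{1/8}$ for a universal constant $C$.*

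*Proof.* Let $K$ be the real $n\times r$ matrix with entries $K_{jk}=\tau(X_j^\circ f_k)$. By (P), $\|u\cdot X^\circ\|_2\le|u|$, so $\|K\|\le1$. Applying (B) to each $f_k$ gives $\operatorname{Tr}|K|^2\ge r-2\varepsilon$.

Write $K=O|K|$, where $O$ has orthonormal columns, and choose $U\in O(n)$ whose first $r$ rows form $O^T$. Then $\tau(Y_kf_l)=|K|_{kl}$ for $k,l\le r$. Since $|K|\ge|K|^2$,
$$\sum_{k\le r}\|f_k-Y_k\|_2^2\le2r-2\operatorname{Tr}|K|\le4\varepsilon.$$
By Bessel's inequality,
$$\sum_{k\le r}(1-\|Y_k\|_2^2)\le r-\operatorname{Tr}|K|^2\le2\varepsilon.$$
Theorem 4.2 now gives (2), and Proposition 4.4 gives (3). ∎

**Corollary 4.6 (Rigidity without conjugate variables).** *Let $X$ satisfy the weak curvature condition. Let $f_1,\dots,f_r$, with $r\le n$, be orthonormal, centered and self-adjoint, with $\mathcal E(f_k)=1$. Then there is a rotation $Y$ of $X^\circ$ such that $f_k=Y_k$ for $k\le r$. These elements form a standard semicircular family free from $Y_{r+1},\dots,Y_n$, and*
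$$W^*(X)\cong L(\mathbb F_r)*W^*(Y_{r+1},\dots,Y_n).$$

*Proof.* Here $\varepsilon=0$, so $f_k=Y_k$ and the tuples $Y$ and $Y^\sharp$ have the same law. ∎

Let $C_P$ be the optimal Poincaré constant of $X$, and put $\nu=\max_{|u|=1}\|u\cdot X^\circ\|_2$. Under $CD(1,\infty)$, the improved Lichnerowicz inequality of [Di2] reads $C_P\le\nu$. The next statement is a free counterpart, in $W_2$, of the stability theorem of [CF2].

**Corollary 4.7.** *Let $X$ satisfy $CD(1,\infty)$, and put $I=\max_{|u|=1}\|u\cdot\xi\|_2^2$. Suppose that $C_P^2\ge(1-\eta)\nu^2$ with $0\le\eta<1$. Take $r=1$, and let $Y$ be a rotation of $X^\circ$ with $\|Y_1\|_2=\nu$. Then $W_2(Y,Y^\sharp)\le3(I\eta)^{1/4}$.*

*Proof.* Since $\Delta$ has compact resolvent [Di2], it has a self-adjoint unit eigenvector $f$ with eigenvalue $\lambda=1/C_P$. Put $b_j=\tau(fX_j)$, so that $\tau(f\xi_j)=\langle\bar\partial f,e^j\rangle=\lambda b_j$.

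Pair (2.1) with $\bar\partial f$, and use that $\Delta^\otimes\ge\lambda$ on the orthogonal complement of $1\otimes1$. This gives $\lambda^2\ge\lambda(\lambda-\lambda^2|b|^2)+\lambda$. Hence $C_P\le|b|\le\nu$.

For $u=b/|b|$ we then have $\|u\cdot X^\circ-|b|f\|_2^2\le\nu^2-C_P^2\le\eta\nu^2$. Pairing with $u\cdot\xi$ gives $1-\lambda|b|^2\le\nu\sqrt{I\eta}$. Since $\lambda|b|^2\le\nu(1-\eta)^{-1/2}$, we obtain
$$\nu^2\ge(1-\eta)(1+\sqrt{I\eta})^{-2}\ge1-\eta-2\sqrt{I\eta}.$$
Finally $1=\langle u\cdot X^\circ,u\cdot\xi\rangle\le\sqrt I$, so $1-\nu^2\le3\sqrt{I\eta}$. Apply Theorem 4.2. ∎

### 4.4. Optimality of the square root

We use one consequence of free monotone transport [GS]. For a self-adjoint polynomial $V'$ of fixed degree with small coefficients, there is a tuple $X$ with conjugate variables $X_j+\mathscr D_jV'(X)$. It tends in operator norm to a standard semicircular family as $V'\to0$.

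**Proposition 4.8.** *Let $1\le r<n$. There is $c>0$ such that, for all small $\delta>0$, some $n$-tuple $X$ satisfying $CD(1,\infty)$ has both of the following properties.*

1. *There are $f_1,\dots,f_r$ as in Theorem 4.5 with $\varepsilon\le72\delta^2$.*
2. *$W_2(UX^\circ,(S,Z))\ge c\delta$ for every $U\in O(n)$ and every $(n-r)$-tuple $Z$ free from the standard semicircular $r$-tuple $S$.*

*Proof.* Apply the quoted result, after rescaling $t_2$, to the potential
$$\tfrac12(1+72\delta^2)t_1^2+t_2^2+\delta\,t_2t_1t_2.$$
We obtain $(X_1,X_2)$ with
$$\xi_1=(1+72\delta^2)X_1+\delta X_2^2,\qquad\xi_2=2X_2+\delta(X_1X_2+X_2X_1).$$
As $\delta\to0$, this pair tends in norm to free semicirculars of variances $1$ and $1/2$. So for small $\delta$, the elements $b_j=X_j\otimes1+1\otimes X_j$ have norm at most $6$. For such $\delta\le1/12$,
$$\mathscr J\xi-1=\begin{pmatrix}72\delta^2&\delta b_2\\ \delta b_2&1+\delta b_1\end{pmatrix}\ge0,$$
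because $1+\delta b_1\ge1/2$ and $\|\delta b_2\|^2\le36\delta^2$.

Freely adjoin semicirculars $X_3,\dots,X_{r+1}$ of variance $1$ and $X_{r+2},\dots,X_n$ of variance $1/2$. The Jacobian is block diagonal, so $CD(1,\infty)$ still holds.

(1) Take $f_1=X_1^\circ/\|X_1^\circ\|_2$, and $f_k=X_{k+1}$ for $2\le k\le r$. Since $\tau(\xi_1X_1^\circ)=1$,
$$1+\varepsilon=\|X_1^\circ\|_2^{-2}\le\|\xi_1\|_2^2=(\tau\otimes\tau)(\partial_1\xi_1)=1+72\delta^2.$$

(2) Let $(\mathbf e_j)$ be the standard basis of $\mathbb R^n$, and consider the trilinear form
$$T(u,u',u'')=\tau\bigl((u\cdot X^\circ)(u'\cdot X^\circ)(u''\cdot X^\circ)\bigr).$$
The conjugate relations give $\tau(\xi_j)=0$ and $\tau(\xi_jX_k^\circ X_l^\circ)=0$. Each $\xi_j$ is within $O(\delta)$ in norm of $X_j^\circ$ or $2X_j^\circ$, so $T=O(\delta)$. For $j=1$ and $k=l=2$ we get
$$(1+72\delta^2)\,T(\mathbf e_1,\mathbf e_2,\mathbf e_2)=-\delta\,\tau\bigl((X_2^2)^\circ(X_2^\circ)^2\bigr)=-\delta/4+o(\delta).\tag{4.4}$$

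Suppose that (2) fails for every $c$. Then, along a sequence $\delta\to0$, there are couplings of $X^\circ$ with tuples $X'=U^T(S,Z)$ such that $\|X^\circ-X'\|_2=o(\delta)$. Choose a unit vector $u$ in the span of the first $r$ rows of $U$, orthogonal to $\mathbf e_3,\dots,\mathbf e_{r+1}$. Then $u\cdot X'$ is standard semicircular and is free from $u'\cdot X'$ for every $u'\perp u$.

We have $\|u\cdot X^\circ\|_2\to1$. The limiting covariance of $X$ therefore forces $u\to\mathbf e_1$, after a choice of signs. Choose unit vectors $u'\perp u$ with $u'\to\mathbf e_2$. By (4.4) and $T=O(\delta)$, we get $T(u,u',u')=-\delta/4+o(\delta)$.

On the other hand, let $\phi(t)=\min(t^2,9)$. Eventually $\|u'\cdot X^\circ\|\le3$. Since $\phi$ is bounded and Lipschitz,
$$T(u,u',u')=\tau\bigl((u\cdot X^\circ)\,\phi(u'\cdot X^\circ)\bigr)=\tau\bigl((u\cdot X')\,\phi(u'\cdot X')\bigr)+o(\delta).$$
The last trace vanishes by freeness, which is a contradiction. ∎

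## 5. Open questions

### 5.1. The exponent in operator norm

Since $W_2\le\sqrt n\,W_\infty$, Proposition 4.8 shows that the best exponent in Theorem 4.5(3) lies between $1/8$ and $1/2$. We do not know its value.

### 5.2. The case of $n$ almost extremal directions

The example in Proposition 4.8 uses a direction that is far from extremal. Under $CD(1,\infty)$, can the exponent in Theorem 4.5(2) be improved when $r=n$?
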